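# Calibrated Joint Objectives for Mediated Uncoupled Learning: The Price of Training All Regressions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediated uncoupled learning estimates $\mathbb E[Y\mid X]$ from separate samples of $(X,U)$ and $(U,Y)$. Running two regressions in sequence is consistent, whereas minimizing their weighted sum is biased. In this paper, we ask how well *any* single objective can do. We call an objective with loss in $[0,1]$ $(K,\beta)$-calibrated if, under every distribution, the excess mean squared error is at most $K$ times the excess objective plus $\beta$. Tuning the weight of the sum requires $K$ of order at least $\beta^{-1/2}$. We show that the optimal order is $\log^2(1/\beta)$. A convex quadratic objective attains it, and no bounded loss improves on it, whatever auxiliary models and batch size it uses. An integral test characterizes the guarantees available to objectives with no bias. For a chain of $m$ mediators, the optimal $K$ is of order $\log^{2m}(1/\beta)$ for fixed $m$, and is $\exp(\Theta(\sqrt m))$ for fixed small $\beta$.

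## 1. Introduction

In supervised regression, a single number guides both training and validation: a predictor whose mean squared error (MSE) is nearly minimal is close to $\mathbb E[Y\mid X]$. Estimating this number requires $(X,Y)$-pairs.

Yamane et al. (2021) studied the case where only $(X,U)$-pairs and $(U,Y)$-pairs are available, as in translation through a pivot language. Their *2Step-RR* fits $h(U)$ to $Y$, freezes $h$, and fits $f(X)$ to $h(U)$. Their *Joint-RR* instead minimizes

$$
J_w(f,h)=\frac1w\,\mathbb E[(f(X)-h(U))^2]+\frac1{1-w}\,\mathbb E[(h(U)-Y)^2]
$$

over both functions. Joint-RR did slightly better in their experiments. However, it is inconsistent for every $w\in(0,1)$, because $h$ moves toward targets that $f$ can fit easily.

In this paper, we ask whether this defect belongs to $J_w$ or to joint training itself. Is there one objective, computable from uncoupled data, whose near-minimizers are accurate under every distribution? If so, how near to the minimum must they be?

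A naive approach is to take $w$ close to one. This reduces the bias but makes the objective insensitive to $f$. We propose to run Joint-RR with several weights and extrapolate. This reaches squared bias $\beta$ while losing only a factor of order $\log^2(1/\beta)$ in sensitivity.

Our main result is that this factor is optimal among all bounded objectives. We also determine its growth along a chain of $m$ mediators. At a fixed accuracy, sequential training loses a factor of at most order $m^2$, while the best joint objective loses $\exp(\Theta(\sqrt m))$.

## 2. Problem Setup

Let $Y\in[-1,1]$, and let $U_0,\dots,U_m$ take values in Euclidean spaces, where $m\ge1$. The input is $X:=U_m$, and $U_0,\dots,U_{m-1}$ are mediators. We observe independent samples of $(U_0,Y)$ and of $(U_j,U_{j-1})$ for $1\le j\le m$. We assume the conditional mean independence

$$
\mathbb E[Y\mid U_{j-1},U_j]=\mathbb E[Y\mid U_{j-1}],\qquad 1\le j\le m. \tag{1}
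$$

The setting of Yamane et al. (2021) is $m=1$. Write $h^*:=\mathbb E[Y\mid U_0]$ and $T_jg:=\mathbb E[g(U_{j-1})\mid U_j]$. By Eq. (1), the target is

$$
f^*:=\mathbb E[Y\mid X]=T_m\cdots T_1h^* .
$$

Norms of functions are $L^2$-norms unless marked otherwise, so $\|f-f^*\|^2$ is the excess MSE of $f$.

**Definition 1.** A *joint objective* consists of a set $\Theta$, a measurable predictor $f_\theta$ for each $\theta\in\Theta$, a batch size $b$, and a loss $\ell(\theta;B)\in[0,1]$ measurable in $B$. The batch $B$ contains $b$ independent pairs of each of the $m+1$ types. Put

$$
J(\theta):=\mathbb E[\ell(\theta;B)],\qquad \Delta(\theta):=J(\theta)-\inf_{\Theta}J .
$$

The objective is *$(K,\beta)$-calibrated* if, for every $\theta$ and every distribution satisfying Eq. (1),

$$
\|f_\theta-f^*\|^2\le K\Delta(\theta)+\beta .
$$

Let $K_m(\beta)$ be the infimum of such $K>0$ over all joint objectives.

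The parameter $\theta$ may contain any number of auxiliary models. The loss need not be convex or continuous, and it may compare samples within a batch. Its range fixes the scale of $K$. With coupled data, the loss $(f(X)-Y)^2/4$ over $[-1,1]$-valued $f$ would give $K=4$ and $\beta=0$. Inequalities of this form are standard for surrogate losses (Bartlett et al., 2006), and Osokin et al. (2017) emphasized that their constants can be exponentially large.

Yamane et al. (2023) extended mediated uncoupled learning to Bregman divergences, using objectives that approximate the supervised loss. Xia and Wainwright (2024) and Mehta and Harchaoui (2025) bounded the errors of related multi-stage estimators. These works analyze particular methods. We are not aware of an earlier lower bound that covers all objectives.

A related problem arises in reinforcement learning. If $U_m,\dots,U_0$ are successive states and $Y$ is a terminal reward, then $f^*$ is a value function, and the bias of Joint-RR is the double-sampling bias of Baird (1995). Duan et al. (2021) proved that one criterion, the Bellman error, cannot be minimized sample-efficiently from single transitions without further assumptions. The kernel loss of Feng et al. (2019) has $b=2$ and the correct minimizer, but its kernel norm does not control the $L^2$-error uniformly over distributions. The minimax criterion of Antos et al. (2008) has a supremum outside the expectation, so only its within-batch version falls under Definition 1.

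## 3. Naive Approach Based on Tuning the Weight

Let $m=1$ and $q:=1-w$, and let $f$ and $h$ take values in $[-1,1]$. Scaled so that its loss has range $[0,1]$, the Joint-RR objective is $w(1-w)J_w/4$. Suppose it is $(K,\beta)$-calibrated with $\beta<1$.

First, take $Y=0$, $h=0$ and $f=1$. The error is $1$ and $\Delta=q/4$, so $Kq\ge4(1-\beta)$.

Next, let $X$ and $U=Y$ be uniform signs with correlation $1/2$. Then $f^*(X)=X/2$, while the minimizer has $f(X)=\frac{1-q}{1-q/4}\cdot\frac X2$. Hence $\sqrt\beta\ge3q/8$. For every weight, we therefore have

$$
K\ge\frac{3(1-\beta)}{2\sqrt\beta}.
$$

Sequential training has no such trade-off. If its regressions have excess risks $\delta_0,\dots,\delta_m$, the triangle inequality bounds the excess MSE by $(\sum_j\sqrt{\delta_j})^2$. This is at most $(m+1)^2$ times the average of the $\delta_j$. That average is not an excess objective in the sense of Definition 1, because the minimum subtracted at each step depends on the preceding model.

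## 4. Proposed Method

We first extend Joint-RR to chains and then combine several copies of it.

### 4.1 Joint-RR for a Chain of Mediators

For $q\in(0,1)$ and $g=(g_0,\dots,g_m)$, define

$$
\mathcal E_q(g):=(1-q)\,\mathbb E[(g_0(U_0)-Y)^2]+\sum_{j=1}^m q^j\,\mathbb E[(g_j(U_j)-g_{j-1}(U_{j-1}))^2].
$$

For $m=1$, this is $w(1-w)J_w$. Xie and Seung (2003) used similar geometric weights to weaken feedback in layered networks. If every $g_j$ takes values in $[-1,1]$, the loss defining $\mathcal E_q$ is at most $4/(1-q)$. Appendix A shows that there is a unique minimizer $g^q$, and that it takes values in $[-1,1]$.

### 4.2 Extrapolated Regressed Regression (Extra-RR)

Fix an integer $k\ge1$ and $\rho\in(1/2,1)$. For $0\le i\le k$, put

$$
\zeta_i:=\frac12\cos\frac{i\pi}{k},\quad
q_i:=\frac{\rho+\zeta_i}{1+\rho\zeta_i},\quad
\lambda_i:=\prod_{l\ne i}\frac{\rho+\zeta_l}{\zeta_l-\zeta_i},\quad
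c_i:=\frac{1-\rho^2}{1+\rho\zeta_i}\,\lambda_i, \tag{2}
$$

and let $\Lambda:=\sum_i|\lambda_i|$. The parameter $\theta=(g^{(0)},\dots,g^{(k)})$ consists of $k+1$ tuples of $[-1,1]$-valued functions. The objective and the predictor are

$$
J(\theta):=\sum_{i=0}^k\frac{|\lambda_i|}{\Lambda}\cdot\frac{1-q_i}{4}\,\mathcal E_{q_i}(g^{(i)}),
\qquad
f_\theta:=\sum_{i=0}^k c_i\,g^{(i)}_m . \tag{3}
$$

This is a joint objective with $b=1$. It is convex and quadratic, and it depends on the data only through $Y$ and the model outputs.

> **Algorithm 1: Extra-RR**
> 1. Compute $q_i$, $\lambda_i$ and $c_i$ from Eq. (2).
> 2. Minimize the sample version of $J$ in Eq. (3) to obtain $\widehat\theta$.
> 3. **Return** $f_{\widehat\theta}$.

Removing regularization bias in this way is a form of Richardson extrapolation (see Bach, 2021). Laborieux and Zenke (2022) removed a related bias by using complex values of a coupling parameter. Our weights must be positive, so complex values enter only the analysis.

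## 5. Theoretical Analysis

In this section, we analyze Extra-RR and show that it is optimal.

### 5.1 The Solution Path of Joint-RR

Yamane et al. (2021) proved that the population solution of Joint-RR tends to that of 2Step-RR as $w\uparrow1$. Extrapolation needs a stronger property.

**Theorem 1.** *The map $q\mapsto g^q_m$ extends to a holomorphic map $F$ from $\{q\in\mathbb C:|q|<1\}$ into complex $L^2(X)$, with $F(0)=f^*$ and $\|F(q)\|\le1$.*

The bound depends on neither the distribution nor $m$. See Appendix A for the proof.

### 5.2 Excess Error Bound

**Theorem 2.** *We have $\Lambda=\cosh(k\operatorname{arcosh}2\rho)$, and Extra-RR satisfies, for every $\theta$,*

$$
\|f_\theta-f^*\|\le 8\Lambda\left(\frac{2-\rho}{2\rho-1}\right)^{m/2}\sqrt{\Delta(\theta)}+\rho^{k+1}.
$$

The proof is given in Appendix B. Since $\theta$ is arbitrary, the models may share parameters, and $\Delta(\theta)$ may include approximation, sampling and optimization errors.

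### 5.3 Optimality among All Joint Objectives

The following is our main result.

**Theorem 3.** *Let $L:=\log(1/\beta)\ge2$. If $m\le L$, then*

$$
\frac1{15}\max\left\{\Big(\frac{L}{5m}\Big)^{2m},\,e^{m/30}\right\}\le K_m(\beta)\le128\Big(\frac{22L}{m}\Big)^{2m}.
$$

*If $m\ge L$, then*

$$
\frac1{15}\,e^{\sqrt{mL}/30}\le K_m(\beta)\le128\,e^{13\sqrt{mL}}.
$$

*Extra-RR attains the upper bounds with $k=O(L+\sqrt{mL})$.*

In particular, $K_1(\beta)=\Theta(\log^2(1/\beta))$, and no joint objective is $(K,0)$-calibrated with finite $K$.

For long chains, apply the theorem with $L=2$ to predictors clipped to $[-1,1]$. It shows that every joint objective has a distribution and a parameter with excess objective $e^{-\Omega(\sqrt m)}$ but excess MSE above $e^{-2}$. The same holds for policy evaluation with horizon $m$ from batches of independent transitions.

The lower bounds use a sequence of distributions in which hidden coordinates are revealed over time. The following object describes that sequence.

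**Definition 2.** A *scheme* of depth $m$ and size $N$ consists of:

- finite sets $\Omega_0,\dots,\Omega_m$, with $\Omega_m=[N]:=\{1,\dots,N\}$;
- release times $\tau:\Omega_j\to[N]$, with $\tau(i)=i$ on $\Omega_m$;
- a unit vector $v\in\mathbb R^{\Omega_0}$ and matrices $A_j:\mathbb R^{\Omega_{j-1}}\to\mathbb R^{\Omega_j}$ of operator norm at most one.

Let $\Pi_i$ set to zero the coordinates with $\tau>i$. The *amplitudes* of the scheme are

$$
\gamma_i:=\langle e_i,\;A_m\Pi_iA_{m-1}\Pi_i\cdots A_1\Pi_iv\rangle,\qquad i\in[N].
$$

**Proposition 1.** *Fix a scheme of depth $m$ and size $N$. If one joint objective for $m$ mediators is $(K_i,\beta_i)$-calibrated for every $i\in[N]$, then*

$$
\sum_{i=1}^N\frac{\gamma_i^2/e-\beta_i}{K_i}\le1 .
$$

The idea is that a parameter optimal before time $i$ has error at least $\gamma_i^2/e$ afterwards, on average, while its average objective value barely changes. Calibration then forces the infimum of the objective to fall, and the total fall is at most one. Appendix C makes this precise, and Appendix D derives Theorem 3.

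A scheme resembles a quantum algorithm for ordered search whose queries are projections, as in the model of Lin and Lin (2016). Our schemes use two known devices. One is the logarithmic norm of the triangular part of the Hilbert matrix (Kwapień and Pełczyński, 1970; see Høyer et al., 2002, for Hilbert matrices in ordered search). The other is the sequence of small rotations of Kwiat et al. (1995).

### 5.4 Objectives without Bias

Theorem 3 allows the objective to depend on $\beta$. We now require one objective to work at every accuracy.

**Theorem 4.** *Let $m=1$, and let $\kappa:[2,\infty)\to(0,\infty)$ be nondecreasing. There exist a constant $C$ and a joint objective that is $(C\kappa(L),e^{-L})$-calibrated for all $L\ge2$ if and only if*

$$
\int_2^\infty\frac{L}{\kappa(L)}\,\mathrm dL<\infty .
$$

*In that case, the objective can be a weighted sum of countably many Joint-RR objectives. Its minimum is attained, and every minimizer has $f_\theta=f^*$.*

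The proof is in Appendix E. Thus $\kappa(L)=L^2\log^2L$ is attainable, whereas $\kappa(L)=L^2\log L$ is not. Taking $L=\log(1/\Delta)$ in the former gives

$$
\|f_\theta-f^*\|^2=O\big(\Delta\,\log^2(1/\Delta)\,(\log\log(1/\Delta))^2\big)\qquad(\Delta\to0),
$$

uniformly over distributions. Each summand of this objective is inconsistent when used alone.

### 5.5 Discussion on the Assumptions

The upper bounds use Eq. (1) only to identify $T_m\cdots T_1h^*$ with $\mathbb E[Y\mid X]$. Without Eq. (1), they hold for the former function, which is also the target of sequential training.

The lower bounds hold already for Markov chains with densities. They require a bounded loss and a guarantee uniform over distributions. They do not cover unbounded likelihoods or restricted models such as finite spaces of fixed size. They limit what a small excess objective can guarantee, and are not bounds on sample complexity.

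## 6. Conclusion

We studied the cost of replacing sequential regressions by a single objective. The cost is of order $\log^2(1/\beta)$ for one mediator and $\exp(\Theta(\sqrt m))$ for long chains, and extrapolating Joint-RR attains both. The numerical constants in Theorem 3 do not match, and we proved the integral test only for one mediator. Sharpening these results and testing Extra-RR empirically are left for future work.

## Appendix

### A. Proof of Theorem 1

**The minimizer.** The quadratic part of $\mathcal E_q$ is

$$
Q(d)=(1-q)\|d_0\|^2+\sum_{j=1}^mq^j\,\mathbb E[(d_j(U_j)-d_{j-1}(U_{j-1}))^2].
$$

The triangle and Cauchy–Schwarz inequalities give

$$
\|d_j\|^2\le\Big(\frac1{1-q}+\sum_{i=1}^jq^{-i}\Big)Q(d)=\frac{Q(d)}{(1-q)q^j}.
$$

Hence $\mathcal E_q$ has a unique minimizer $g^q$ on $\mathcal H:=\bigoplus_{j=0}^mL^2(U_j)$, and

$$
\|g_m-g^q_m\|^2\le\frac{\mathcal E_q(g)-\mathcal E_q(g^q)}{(1-q)q^m}. \tag{4}
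$$

Clipping all functions to $[-1,1]$ increases no term of $\mathcal E_q$, so $g^q$ takes values in $[-1,1]$.

**The normal equation.** Define $S$ on $\mathcal H$ by $(Sa)_0=0$ and $(Sa)_j=T_ja_{j-1}$. Let $D$ project onto the coordinates $0<j<m$, and put

$$
M(z):=I-z(S+S^*)+z^2D .
$$

Substituting $q=z^2$ and $a_j=z^jg_j$ gives

$$
\mathcal E_q(g)=\langle M(z)a,a\rangle-2(1-z^2)\langle h^*,a_0\rangle+\text{const}.
$$

The minimizer therefore solves

$$
M(z)a=(1-z^2)(h^*,0,\dots,0). \tag{5}
$$

**Extension to the disc.** Complexify $\mathcal H$ and let $|z|<1$. For $a\in\mathcal H$, put $s:=\|a_0\|^2+\|a_m\|^2$ and $t:=\|Da\|^2$. Each $T_j$ is a contraction, so $\langle(S+S^*)a,a\rangle=\alpha(s+2t)$ for some $\alpha\in[-1,1]$. Thus

$$
\frac{\langle M(z)a,a\rangle}{1-z^2}=s\,\frac{1-\alpha z}{1-z^2}+t\,\frac{1-2\alpha z+z^2}{1-z^2}.
$$

This is affine in $\alpha$, and at $\alpha=\pm1$ it equals $s\frac1{1\pm z}+t\frac{1\mp z}{1\pm z}$. Taking real parts,

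$$
\operatorname{Re}\frac{\langle M(z)a,a\rangle}{1-z^2}\ge\frac s2+\frac{1-|z|^2}{4}\,t. \tag{6}
$$

By the Lax–Milgram theorem, $M(z)$ is invertible. The solution $a(z)$ of Eq. (5) is therefore holomorphic on the disc. Eqs. (5) and (6) give

$$
\tfrac12\big(\|a_0\|^2+\|a_m\|^2\big)\le\operatorname{Re}\langle h^*,a_0\rangle\le\tfrac12\big(1+\|a_0\|^2\big),
$$

so $\|a_m(z)\|\le1$.

Near zero, expand $M(z)^{-1}=\sum_{n\ge0}(zS+zS^*-z^2D)^n$. A product leading from coordinate $0$ to coordinate $m$ has $m$ more factors $S$ than $S^*$. Its power of $z$ is $m$ plus twice the total number of factors $S^*$ and $D$. The lowest power comes only from $S^m$.

Hence $a_m(z)=z^mF(z^2)$ for a holomorphic $F$ with $F(0)=T_m\cdots T_1h^*=f^*$, and $F(q)=g_m^q$ on $(0,1)$. The maximum principle on $|z|\le r$, with $r\uparrow1$, gives $\|F\|\le1$. ∎

### B. Proof of Theorem 2

The degree-$k$ Chebyshev polynomial $C_k$ satisfies $C_k(2\zeta_i)=(-1)^i$. The $\lambda_i$ are the Lagrange coefficients for evaluation at $-\rho$, and their signs alternate. Hence $\Lambda=|C_k(-2\rho)|=\cosh(k\operatorname{arcosh}2\rho)$.

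Let $\bar f:=\sum_ic_iF(q_i)$ be the predictor at the minimizer of $J$.

**Bounding $\|\bar f-f^*\|$.** On the unit disc, define

$$
G(\zeta):=\frac{1-\rho^2}{1+\rho\zeta}\,F\Big(\frac{\rho+\zeta}{1+\rho\zeta}\Big),\qquad p(\zeta):=\prod_{i=0}^k(\zeta-\zeta_i).
$$

Then $G(-\rho)=f^*$ and $\sum_i\lambda_iG(\zeta_i)=\bar f$. For $\rho<r<1$, the residue theorem gives

$$
f^*-\bar f=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{p(-\rho)}{p(\zeta)}\,\frac{G(\zeta)}{\zeta+\rho}\,\mathrm d\zeta .
$$

The nodes are symmetric about zero. On $|\zeta|=1$, a pair $\pm\zeta_i$ contributes a factor of at most $(\rho^2-\zeta_i^2)/(1-\zeta_i^2)\le\rho^2$ to $|p(-\rho)/p(\zeta)|$, and a node at zero contributes $\rho$. Also $|1+\rho\zeta|=|\zeta+\rho|$ there. Using $\|F\|\le1$ and letting $r\uparrow1$,

$$
\|\bar f-f^*\|\le\rho^{k+1}\cdot\frac1{2\pi}\int_0^{2\pi}\frac{1-\rho^2}{|e^{\mathrm it}+\rho|^2}\,\mathrm dt=\rho^{k+1}. \tag{7}
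$$

**Bounding $\|f_\theta-\bar f\|$.** Since $1-q_i=(1-\rho)(1-\zeta_i)/(1+\rho\zeta_i)$, we have

$$
|c_i|=|\lambda_i|(1-q_i)\frac{1+\rho}{1-\zeta_i}\le4|\lambda_i|(1-q_i).
$$

The summands of $J$ are minimized separately, and the smallest $q_i$ is $q_k=(2\rho-1)/(2-\rho)$. By the Cauchy–Schwarz inequality and Eq. (4),

$$
\|f_\theta-\bar f\|^2\le16\Lambda\sum_i|\lambda_i|(1-q_i)^2\,\|g_m^{(i)}-F(q_i)\|^2\le64\Lambda^2q_k^{-m}\Delta(\theta). \tag{8}
$$

Eqs. (7) and (8) prove the theorem. ∎

### C. Proof of Proposition 1

**The distributions.** Let $W_0$ and $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors, and define

$$
W_j:=A_jW_{j-1}+(I-A_jA_j^\top)^{1/2}\xi_j,\qquad Y:=\sin\langle v,W_0\rangle .
$$

Each $W_j$ is standard Gaussian in $\mathbb R^{\Omega_j}$, and $\mathbb E[W_jW_{j-1}^\top]=A_j$. Independently, draw i.i.d. uniform *tags* $I_0,\dots,I_m\in[M]$, where $M$ is a large integer.

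A *key* is an array $s=(s_{j,\omega,t})$ with entries in $[0,1)$, indexed by $0\le j\le m$, $\omega\in\Omega_j$ and $t\in[M]$. Let $\Phi$ be the standard Gaussian distribution function. At stage $i\in\{0,\dots,N\}$, set $U_j:=(I_j,(V_{j,\omega})_{\omega\in\Omega_j})$, where

$$
V_{j,\omega}:=\begin{cases}\Phi(W_{j,\omega})+s_{j,\omega,I_j}\bmod 1&\text{if }\tau(\omega)\le i,\\ \text{a fresh uniform variable on }[0,1)&\text{otherwise.}\end{cases}
$$

We embed the range of $U_j$ in its prescribed Euclidean space by a fixed Borel injection.

Let $P_{i,s}$ be the law of the Markov chain $Y,U_0,\dots,U_m$ whose consecutive pairs have the laws just constructed. It satisfies Eq. (1) and depends only on key entries with $\tau(\omega)\le i$. Denote its target by $f^*_{i,s}$, its objective by $J_{i,s}$, and the infimum of that objective by $J^*_{i,s}$. All three depend only on the pair laws, so we may compute them using the Gaussian construction.

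**The target.** Put $\sigma_x(W):=e^{(|x|^2-1)/2}\sin\langle x,W\rangle$, so that $Y=\sigma_v(W_0)$. For fixed $s$, the variable $U_j$ carries exactly $\Pi_iW_j$ and independent noise.

Given $\Pi_iW_j$, the variable $\langle x,W_{j-1}\rangle$ is Gaussian with mean $\langle\Pi_iA_jx,W_j\rangle$ and variance $|x|^2-|\Pi_iA_jx|^2$. Hence

$$
\mathbb E[\sigma_x(W_{j-1})\mid U_j]=\sigma_{\Pi_iA_jx}(W_j).
$$

Likewise, $h^*(U_0)=\sigma_{\Pi_iv}(W_0)$. Iterating gives

$$
f^*_{i,s}(X)=\sigma_x(W_m),\qquad x:=\Pi_iA_m\Pi_i\cdots A_1\Pi_iv,
$$

and $x_i=\gamma_i$ for $i\ge1$.

**Averaging over new key entries.** Fix $i\ge1$, a parameter $\theta$, and the key entries with $\tau(\omega)<i$. Draw the entries with $\tau(\omega)=i$ independently and uniformly, and write $\mathbb E_s$ for this average.

With these entries random, $W_{m,i}$ is independent of $(X,(W_{m,l})_{l\ne i})$. Averaging $\sigma_x(W_m)$ over $W_{m,i}$ gives $\sigma_{x-\gamma_ie_i}(W_m)$. Since $\mathbb E[\sigma_x(W_m)^2]=e^{-1}\sinh(|x|^2)$, we obtain

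$$
\begin{aligned}
\mathbb E_s\|f_\theta-f^*_{i,s}\|^2
&\ge\mathbb E\big[\operatorname{Var}\big(\sigma_x(W_m)\mid(W_{m,l})_{l\ne i}\big)\big]\\
&=\frac{\sinh(|x|^2)-\sinh(|x|^2-\gamma_i^2)}{e}\ \ge\ \frac{\gamma_i^2}{e}.
\end{aligned} \tag{9}
$$

A batch contains at most $2b$ copies of each $U_j$. Except with probability at most $\eta:=2b^2(m+1)/M$, the copies of each $U_j$ have distinct tags. Given distinct tags, every newly released coordinate is shifted by its own uniform key entry. The batch then has the same conditional law as at stage $i-1$. Therefore

$$
\mathbb E_sJ_{i,s}(\theta)\le J_{i-1,s}(\theta)+\eta. \tag{10}
$$

**Choosing the key.** Suppose the entries released before time $i$ have been fixed. Choose $\theta$ with $J_{i-1,s}(\theta)\le J^*_{i-1,s}+\eta$. For every value of the new entries, calibration gives

$$
J^*_{i,s}\le J_{i,s}(\theta)-\frac{\|f_\theta-f^*_{i,s}\|^2-\beta_i}{K_i}.
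$$

The right-hand side is measurable in the new entries. By Eqs. (9) and (10), we can fix them so that

$$
J^*_{i,s}\le J^*_{i-1,s}+2\eta-\frac{\gamma_i^2/e-\beta_i}{K_i}.
$$

Sum over $i$, use $0\le J^*_{i,s}\le1$, and let $M\to\infty$. ∎

**Remark.** To obtain distributions with densities, replace each $A_j$ by $(1-\epsilon)A_j$ and $Y$ by $(1-\epsilon)Y+\epsilon Y'$, with $Y'$ independent and uniform on $[-1,1]$. Choose the embeddings to be measure-preserving Borel isomorphisms onto unit cubes. The argument goes through with $\gamma_i$ multiplied by $(1-\epsilon)^{m+1}$, and we let $\epsilon\downarrow0$.

### D. Proof of Theorem 3

**Upper bounds.** By Theorem 2, Extra-RR is $(K,2\rho^{2k+2})$-calibrated with

$$
K=128\Lambda^2\Big(\frac{2-\rho}{2\rho-1}\Big)^m .
$$

If $m\le L$, choose

$$
\rho=\frac12+\frac{m^2}{4L^2}\le\frac34,\qquad k=\lceil2L\rceil\le\frac{5L}2. \tag{11}
$$

Then $2\rho^{2k+2}\le\frac98(3/4)^{4L}\le e^{-L}$. Since $\operatorname{arcosh}2\rho\le m/L$, we have $\Lambda\le e^{5m/2}$. Also $(2-\rho)/(2\rho-1)\le3(L/m)^2$. The bound follows from $3e^5\le22^2$.

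If $m\ge L$, choose $\delta=\frac14\sqrt{L/m}$, $\rho=1-\delta$ and $k=\lfloor L/\delta\rfloor$. Then $2\rho^{2k+2}\le2e^{-2L}\le e^{-L}$. Also $\Lambda\le4^k$ and $(2-\rho)/(2\rho-1)\le1+6\delta$. The bound follows from $8\log4+3/2\le13$.

**Composing schemes.** Take schemes of depths $m,m'$ and sizes $N,N'$, with primes marking the second. We construct one of depth $m+m'$ and size $NN'$ with amplitudes $\gamma_i\gamma'_{i'}$.

Order the times $(i,i')\in[N]\times[N']$ lexicographically. At each level $j<m$, keep $\Omega_j$ and release $\omega$ at time $(\tau(\omega),1)$. At level $m+j$, for $0\le j\le m'$, use $[N]\times\Omega'_j$ and release $(l,\omega)$ at time $(l,\tau'(\omega))$. Start from $v$ and use the contractions

$$
A_1,\ \dots,\ A_{m-1},\quad x\mapsto(A_mx)\otimes v',\quad I\otimes A'_1,\ \dots,\ I\otimes A'_{m'} .
$$

At time $(i,i')$, the projections act as $\Pi_i$ on levels below $m$ and as $\Pi'_{i'}$ on the $i$-th block of each later level. Different blocks do not mix, which proves the claim.

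The *trivial scheme* has depth one, size one and amplitude one. Composing with it increases the depth and changes nothing else. Applied to $m$ trivial schemes, Proposition 1 gives

$$
K_m(\beta)\ge e^{-1}-e^{-2}. \tag{12}
$$

**A scheme from the Hilbert matrix.** Take depth one and size $n$, with

$$
\Omega_0=\{1-n,\dots,n\},\quad\tau(\omega)=\max\{\omega,1\},\quad v_\omega=\frac1{\sqrt{2n}},\quad (A_1)_{i\omega}=\frac1{\pi(i-\omega+1/2)} .
$$

The numbers $1/(\pi(l+1/2))$, $l\in\mathbb Z$, are the Fourier coefficients of $t\mapsto\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$. This function has modulus one, so $A_1$ is a submatrix of a unitary operator. The amplitudes are

$$
\gamma_i=\frac1{\pi\sqrt{2n}}\sum_{l=0}^{i+n-1}\frac1{l+1/2}\ge\frac{\log(n+1)}{\pi\sqrt{2n}} .
$$

Compose $m$ copies with $n=\lfloor e^{L/m}\rfloor$. Proposition 1 gives

$$
K_m(\beta)\ge\frac1e\Big(\frac{\log^2(n+1)}{2\pi^2}\Big)^m-n^m\beta\ge\frac1e\Big(\frac L{5m}\Big)^{2m}-1 .
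$$

Eq. (12) implies $e(K_m(\beta)+1)\le15K_m(\beta)$. Hence $K_m(\beta)\ge\frac1{15}(L/(5m))^{2m}$.

**A scheme from small rotations.** Take depth $r\ge2$ and size two, with every $\Omega_j=\{1,2\}$ and $\tau(\omega)=\omega$. Let $R$ be the rotation by $\pi/(2r)$, and set $v=Re_1$, $A_1=\dots=A_{r-1}=R$ and $A_r=I$. Then

$$
\gamma_2=1,\qquad\gamma_1^2=\cos^{2r}\frac\pi{2r}\ge e^{-\pi/r}.
$$

The inequality follows by integrating $\tan x\le4x/\pi$, which holds on $[0,\pi/4]$.

Put $t:=\min\{m,\sqrt{mL}\}$, $r:=\lceil10m/t\rceil$ and $d:=\lfloor m/r\rfloor$. Then

$$
r\ge10,\qquad d\ge t/11-1,\qquad d/r\le L/100 .
$$

Since $L\ge2$, it follows that $\beta\le\frac12e^{-1-\pi d/r}$. Compose $d$ copies of this scheme with $m-dr$ trivial schemes. Proposition 1 gives

$$
K_m(\beta)\ge2^d\big(e^{-1-\pi d/r}-\beta\big)\ge\frac{(2e^{-\pi/10})^d}{2e}\ge\frac{e^{11d/30}}{2e}\ge\frac{e^{t/30}}{15}.
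$$

This proves both remaining lower bounds. ∎

### E. Proof of Theorem 4

Since $\kappa$ is nondecreasing, the integral is finite exactly when $Z:=\sum_{l\ge1}4^l/\kappa(2^l)$ is finite. Below, $C_1,C_2,C_3,c$ are positive absolute constants.

**Sufficiency.** We first bound the bias of Extra-RR in the supremum norm. Write $T:=T_1$. The normal equations $g_1=Tg_0$ and $g_0=(1-q)h^*+qT^*g_1$ give

$$
F(q)=\sum_{n\ge0}(1-q)q^n(TT^*)^nf^* .
$$

Hence $\bar f-f^*=\sum_nd_n(TT^*)^nf^*$, where $d_n:=\sum_ic_i(1-q_i)q_i^n-\mathbf 1\{n=0\}$.

Use the parameters in Eq. (11). The proof of Eq. (7), applied to the scalar function $(1-q)q^n/2$, gives $|d_n|\le2\rho^{k+1}\le\sqrt2\,e^{-L/2}$. For $n\ge1$, we also have $|d_n|\le4e^{5/2}(10/11)^n$, because $\sum_i|c_i|\le4\Lambda$ and $q_i\le10/11$. Take the geometric mean of these bounds and sum over $n$. Conditional expectations contract the supremum norm, so

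$$
\|\bar f-f^*\|_\infty\le C_1e^{-L/4}.
$$

For each $l\ge1$, apply this and Eq. (8) with $L=C_22^l$, where $C_2$ is large. We obtain an Extra-RR objective $J_l$ with excess $\Delta_l$, predictor $f_l$, and predictor $\bar f_l$ at its minimizer, such that

$$
\|\bar f_l-f^*\|_\infty\le\varepsilon_l:=e^{-2^{l+1}},\qquad\|f_l-\bar f_l\|^2\le C_34^l\Delta_l .
$$

Give these objectives separate parameters, and set

$$
J:=\sum_{l\ge1}\nu_lJ_l,\qquad\nu_l:=\frac{4^l}{Z\kappa(2^l)} .
$$

The loss lies in $[0,1]$, the minimum is attained, and $\Delta=\sum_l\nu_l\Delta_l$.

To define the predictor, put $\varepsilon_0:=1$, $\phi_0:=\bar f_0:=0$, and pointwise

$$
\phi_l:=\operatorname{median}\{\phi_{l-1}-2\varepsilon_{l-1},\ f_l,\ \phi_{l-1}+2\varepsilon_{l-1}\},\qquad f_\theta:=\lim_{l\to\infty}\phi_l .
$$

The limit exists, and $|f_\theta-\phi_l|\le3\varepsilon_l$ for $l\ge1$.

Almost surely, $|\bar f_l-\bar f_{l-1}|\le2\varepsilon_{l-1}$, so the same recursion with inputs $\bar f_l$ returns $\bar f_l$. The median is $1$-Lipschitz in the maximum norm. By induction, $|\phi_l-\bar f_l|\le\max_{1\le i\le l}|f_i-\bar f_i|$. Consequently,

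$$
\|f_\theta-f^*\|^2\le2C_3\sum_{i=1}^l4^i\Delta_i+32\varepsilon_l^2\le2C_3Z\,\kappa(2^l)\,\Delta+e^{-2^{l+1}} .
$$

Given $L\ge2$, choose $l$ with $2^l\le L<2^{l+1}$. This proves calibration. If $\Delta=0$, letting $l\to\infty$ gives $f_\theta=f^*$.

**Necessity.** We build one scheme with amplitudes at many scales. Put $n_l:=2^{2^l}$, and fix integers $1\le l_0\le l_1$. For $l_0\le l\le l_1$ and $t\in\frac1{4n_l}\mathbb Z\cap[\frac14,\frac34]$, define

$$
\psi_{l,t}(u):=\frac1{\sqrt{n_l}}\sum_{n_{l-1}<p\le n_l}\sin\big(2\pi p(t-u)\big),\qquad u\in[0,1].
$$

For real $\varphi\in L^2[0,1]$, let $\varphi_l$ be its part with frequencies $n_{l-1}<|p|\le n_l$. As a function of $t$, $\sqrt{n_l}\langle\psi_{l,t},\varphi\rangle$ is a trigonometric polynomial of degree at most $n_l$ and norm $\|\varphi_l\|/2$. The average of its square over $4n_l$ equally spaced points equals the integral of its square. Hence

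$$
\sum_{l,t}\langle\psi_{l,t},\varphi\rangle^2\le\sum_l\|\varphi_l\|^2\le\|\varphi\|^2. \tag{13}
$$

Number the pairs $(l,t)$ by $i\in[N]$ in nondecreasing order of $t$, and write $t_i$ for the value of $t$ in the $i$-th pair. Let $\Omega_0$ be the partition of $[0,3/4]$ into intervals of length $1/(4n_{l_1})$. Identify $\mathbb R^{\Omega_0}$ isometrically with the corresponding step functions. Release an interval at the first $i$ for which it is contained in $[0,t_i]$.

Take $v=\frac2{\sqrt3}\mathbf 1_{[0,3/4]}$ and $A_1\varphi=(\langle\psi_{l,t},\varphi\rangle)_{l,t}$. By Eq. (13), this is a scheme of depth one. Since $\Pi_iv=\frac2{\sqrt3}\mathbf 1_{[0,t_i]}$, the amplitude of the pair $(l,t)$ is

$$
\gamma_{l,t}=\frac1{\pi\sqrt{3n_l}}\sum_{n_{l-1}<p\le n_l}\frac{1-\cos2\pi pt}{p}=\frac{2^{l-1}\log2+O(1)}{\pi\sqrt{3n_l}} .
$$

The $O(1)$ term is uniform in $l$ and $t$. This follows from summation by parts, because the partial sums of $\cos2\pi pt$ are bounded by $1/\sin\pi t\le\sqrt2$.

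Since $e^{-2^l}\le1/n_l$, a sufficiently large absolute $l_0$ gives

$$
\gamma_{l,t}^2/e-e^{-2^l}\ge c\,4^l/n_l\qquad(l\ge l_0).
$$

There are more than $n_l$ values of $t$ for each $l$. Apply Proposition 1, using the calibration pair $(C\kappa(2^l),e^{-2^l})$ at the index $(l,t)$. We obtain

$$
\sum_{l=l_0}^{l_1}\frac{4^l}{\kappa(2^l)}\le\frac Cc .
$$

Letting $l_1\to\infty$ shows that $Z<\infty$. ∎
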